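# The Price of Genuine Invariance in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be made invariant by a constraint, by a penalty, or by data augmentation. In deep linear networks the constraint and augmentation have the same global optimum, and the regularization path reaches it continuously. We compare the three approaches for ReLU networks of depth $L$ with weight decay and unrestricted width. For every compact group $\mathcal G$, we show that requiring the learned function to be invariant multiplies the minimal squared weight norm by exactly $|\mathcal G|^{1-2/L}$ in the worst case. The lower bound holds however the invariance is realized, so plain group averaging is optimal. For every nontrivial finite group and every $L\ge3$, we show that the regularization path can jump, at an explicit threshold, from broken symmetry to near invariance. We also give a Gaussian mixture on which every global minimizer of the fully augmented squared loss classifies accurately, yet loses its invariance under a simple distribution shift. With two layers, an invariant global optimum always exists.

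## 1 Introduction

Many learning tasks have a known symmetry group. One can build the symmetry into the model through weight sharing (Cohen & Welling, 2016), frames (Puny et al., 2022) or canonicalization (Kaba et al., 2023). One can also leave the model unconstrained and penalize its lack of invariance, or train it on transformed copies of the data. Data-driven methods are easy to use, but it is unclear whether they give *genuine* invariance, meaning invariance on all inputs and not only on those resembling the training set.

Duan and Montúfar (2025) settled this for rank-bounded linear networks, and conjectured that some of their conclusions extend to other non-convex function spaces. The evidence for nonlinear networks is mixed. Their two-layer networks keep the learned invariance under distribution shift, while the five-layer networks of Moskalev et al. (2023) lose it quickly. Such a failure might be blamed on too little data, too little width, or imperfect optimization. We ask whether augmentation learns genuine invariance once these obstacles are removed, and what it costs to insist on invariance if it does not.

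### 1.1 Contributions

We study global optima of ReLU networks with weight decay.

- We determine the worst-case price of invariance exactly, for all compact groups and all depths (Theorem 3.1). No assumption is made on the architecture that realizes the invariant function.
- We show that from depth three on the regularization path can be discontinuous, and we locate the jump (Theorem 3.3).
- We show that from depth three on, augmentation can fail to give genuine invariance at every global minimizer, however large the width and the sample (Theorem 3.4).
- Our main tool shows that on suitable inputs, every ReLU network reduces to a diagonal linear network of the same depth and essentially no larger cost (Theorem 3.6).

### 1.2 Related Work

**Invariance and data augmentation.** Augmentation yields invariance for linear models (Lyle et al., 2020), linear networks (Chen & Zhu, 2023; Duan & Montúfar, 2025) and infinite ensembles (Gerken & Kessel, 2024; Nordenfors & Flinth, 2024). Nordenfors et al. (2023) compare stationary points inside the space of equivariant weights. That averaging does not hurt two-layer networks is well known (see, e.g., Mei et al., 2021).

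**The cost of symmetry.** The closest example to ours is due to Bökman and Kahl (2023), who answer a question of Elesedy and Zaidi (2021). They observe that if a feature always occurs in all orientations, a *small* network can beat a layerwise equivariant one by detecting only one orientation. We use this idea of redundant views, which also appears in Allen-Zhu and Li (2023). Our lower bounds hold at unlimited width and against all invariant functions. Tahmasebi and Weber (2025) show that exact symmetrization of a black-box model can require averaging all $|\mathcal G|$ translates. We do not assume that the invariant function is obtained by averaging.

**Representation cost.** We use the function-space view of weight decay (Neyshabur et al., 2015; Savarese et al., 2019; Ongie et al., 2020; Parkinson et al., 2024). For diagonal linear networks the induced penalty is of $\ell_{2/L}$ type (Gunasekar et al., 2018; Dai et al., 2021). Removing layers by finding inputs on which the first layer is affine is a technique of Safran et al. (2024) and Safran (2026), who use it for width lower bounds. Our version linearizes a layer by concentration of measure and tracks norms with sharp constants.

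## 2 Preliminaries

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma(t)=\max(t,0)$. The letter $C$ denotes absolute constants.

### 2.1 Invariance

A compact group $\mathcal G$ with identity $e$ acts orthogonally on a finite-dimensional input space $\mathcal X$. A function $f:\mathcal X\to\mathbb R$ is *invariant* if $f(gx)=f(x)$ for all $g$ and all $x\in\mathcal X$. The group average of $f$ is $\bar f(x)=\mathbb E_g f(gx)$, with $g$ drawn from Haar measure.

For finite $\mathcal G$ we put $m=|\mathcal G|$ and use the space $(\mathbb R^d)^{\mathcal G}$ with action $(hx)_g=x_{h^{-1}g}$. We call the blocks $x_g$ *views*. For example, quarter turns of a square image with even side length act in this way, and the views are the four quadrants.

### 2.2 Deep ReLU Networks

A network of depth $L\ge2$ computes
$$f_\theta(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L .$$
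Throughout,
$$p=2/L,\qquad \|\theta\|^2=\sum_l\|W_l\|_F^2,\qquad N(\theta)=\prod_l\|W_l\|_F .$$
Biases are not penalized. Over all rescalings of the layers that preserve $f_\theta$, the infimum of $\|\theta\|^2/L$ is $N(\theta)^p$.

### 2.3 Representation Cost

The *cost* $R(f)$ is the infimum of $\liminf_k\|\theta_k\|^2/L$ over depth-$L$ networks of arbitrary widths with $f_{\theta_k}\to f$ locally uniformly. Rescaling and placing networks side by side give
$$R(af+c)=|a|^pR(f),\qquad R(f+f')\le R(f)+R(f'),\qquad R(f\circ Q)\le R(f) \tag{1}$$
for scalars $a,c$ and linear maps with $\|Q\|_2\le1$. Moreover, $f$ is $R(f)^{L/2}$-Lipschitz and $R$ is lower semicontinuous. By the Arzelà–Ascoli theorem, the minima over functions below are attained whenever they are finite.

## 3 Main Results

### 3.1 Global Optimum under an Invariance Constraint

Let $\mathcal D=\{(x_i,y_i)\}$ be a finite dataset in which both labels $y_i=\pm1$ occur. We say that $f$ *fits* the augmented data if $y_if(gx_i)\ge1$ for all $i$ and $g$. Define
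$$R^{da}=\min\{R(f): f\text{ fits}\},\qquad R^{inv}=\min\{R(f): f\text{ fits and is invariant}\}.$$

**Theorem 3.1.** *For every compact group $\mathcal G$ and every $L\ge2$,*
$$\sup\frac{R^{inv}}{R^{da}}=|\mathcal G|^{1-2/L},$$
*where the supremum is over orthogonal representations and datasets with $R^{da}<\infty$. For infinite $\mathcal G$, the right side means $1$ if $L=2$ and $\infty$ if $L\ge3$.*

**Remark 3.2.** The upper bound is group averaging. The content is the lower bound: no choice of hidden representations, and no frame or canonicalization computed by the network, does better in the worst case. For finite groups the same proof applies if fitting means exact interpolation.

### 3.2 Global Optimum with Regularization

Let $\mathcal G$ be finite. For a compact $\mathcal G$-stable set $\Omega$, measure the non-invariant part of $f$ by $\Delta(f)=\max_{x\in\Omega}|f(x)-\bar f(x)|$. For $\nu\ge0$ consider
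$$\min_f\ R(f)+\nu\Delta(f)\quad\text{s.t. } f\text{ fits}. \tag{2}$$
Put $\Delta_0=2-2/m$ and $\nu_*=(m^{1-p}-1)/\Delta_0$.

**Theorem 3.3.** *Let $m\ge2$, $L\ge3$ and $\delta>0$. There are a representation, a dataset and a set $\Omega$ such that, for every $\nu\ge0$, every minimizer $f$ of (2) satisfies one of the following.*

1. *(Broken symmetry) $R(f)\le1+\delta$ and $\Delta(f)\ge\Delta_0-\delta$.*
2. *(Near invariance) $R(f)\ge m^{1-p}-\delta$ and $\Delta(f)\le\delta$.*

*The first holds if $\nu\le\nu_*-\delta$, and the second if $\nu\ge\nu_*+\delta$. If the penalty is $\nu\Delta^2$ instead, there is still no continuous path of minimizers.*

### 3.3 Global Optimum with Data Augmentation

We next show that symmetry breaking also occurs with random samples, squared loss and a fixed amount of weight decay. Let $M=d^{1/3}$. For a pattern $\mathbf y\in\{0,1\}^{\mathcal G}$, let $P_{\mathbf y}$ be the law on $(\mathbb R^d)^{\mathcal G}$ of
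$$x_g=(M+y_gs_g)\,\xi_g ,$$
where the uniform signs $s_g$ and the vectors $\xi_g\sim\mathcal N(0,I_d)$ are independent. A training example has a uniform label $y\in\{0,1\}$ and input $x\sim P_{(y,\dots,y)}$. This distribution is $\mathcal G$-invariant. Given $n$ independent examples, we minimize
$$J(\theta)=\frac1{nm}\sum_{i=1}^n\sum_{g\in\mathcal G}\big(f_\theta(gx_i)-y_i\big)^2+\frac\lambda L\|\theta\|^2 .$$

**Theorem 3.4.** *Let $m\ge2$, $L\ge3$ and $0<\lambda\le1/12$. The function*
$$j(t)=\tfrac14(1-t)^2+\lambda(\sqrt{8\pi}\,t)^p$$
*has a unique minimizer $\kappa$ on $[0,1]$, and $0<\kappa<1$. For every $\varepsilon>0$ there is $d_0$ such that the following holds whenever $d\ge d_0$, $n\ge d^2$ and all hidden widths are at least $d$. With probability at least $1-\varepsilon$, every global minimizer $\theta$ of $J$ has a view $g_*$ with*
$$P_{\mathbf y}\Big(\big|f_\theta(x)-\tfrac{1-\kappa}2-\kappa y_{g_*}\big|>\varepsilon\Big)\le\varepsilon\qquad\text{for all }\mathbf y\in\{0,1\}^{\mathcal G}.$$

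**Remark 3.5.** Threshold the output at $1/2$. On the training distribution, the classifier is accurate and appears invariant. If $\mathbf y$ has a single nonzero entry, then with high probability exactly one of the $m$ transforms of $x$ is classified as positive. The outputs along that orbit differ by about $\kappa\ge1-\sqrt{12\lambda}$.

For $L=2$ and unrestricted width, (1) and Jensen's inequality show that $\bar f$ is optimal whenever $f$ is. This contrast is consistent with the two-layer and five-layer experiments mentioned in the introduction.

### 3.4 A Linear Network inside the Function Space

A diagonal linear network of depth $L$ represents $\mathbf y\mapsto\langle a,\mathbf y\rangle$ at cost $\sum_g|a_g|^p$. If $R(F)\le1$, a ReLU network computes $\sum_ga_gF(x_g)$ at no greater cost by using disjoint branches. The next theorem gives an $F$ for which sharing neurons between the views saves essentially nothing.

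**Theorem 3.6.** *Let $m\ge1$, $L\ge2$ and $0<\varepsilon\le1$. There are $D$ and $F:\mathbb R^D\to\mathbb R$, with $R(F)\le1$ and nonempty compact level sets $Z_\pm=F^{-1}(\pm1)$, having the following property. For every $f:(\mathbb R^D)^m\to\mathbb R$ of finite cost, there are $a\in\mathbb R^m$, $c\in\mathbb R$ and probability measures $\mu_\pm$ on $Z_\pm$ such that*
$$\sum_g|a_g|^p\le(1+\varepsilon)R(f),\qquad \mathbb E\,\big|f(x)-c-\langle a,\mathbf y\rangle\big|\le\varepsilon R(f)^{L/2}$$
*for every $\mathbf y\in\{\pm1\}^m$, where the $x_g\sim\mu_{y_g}$ are independent.*

The measures depend on $f$ but are the same for all views. This is what transfers invariance of $f$ to $a$, even when the weights of $f$ have no symmetry.

## 4 Conclusion

For ReLU networks with weight decay and unrestricted width, augmentation and the invariance constraint always have the same optimal value exactly when $L=2$. In deeper networks the cost is concave in the scale of a feature, so one strong copy is cheaper than many weak symmetric copies. Non-invariance can therefore be a property of the global optimum itself. Regularization removes it, at a worst-case cost factor of $|\mathcal G|^{1-2/L}$.

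## 5 Limitations and future work

Our results concern global optima and do not say which solutions gradient descent finds. The data are constructed. Approaching the exact constant requires very large dimensions and datasets, although Theorem 3.4 needs only $d^2$ samples. We charge every entry of each weight matrix, so that all methods face the same objective; charging tied weights once defines a different regularizer. Finally, Theorem 3.3 measures non-invariance in the maximum norm. We do not know whether the path can also jump for a mean-square penalty.

## A Appendix

### A.1 Linearizing One Layer

All lower bounds rest on the following lemma. We use the Gaussian Poincaré inequality: $\mathbb E\|\phi(\xi)-\mathbb E\phi(\xi)\|^2\le\mathbb E\|\nabla\phi(\xi)\|_F^2$ for Lipschitz $\phi$ and standard Gaussian $\xi$.

**Lemma A.1.** *Let $A=[A_1,\dots,A_k]$, where $A_i$ has $r_i\ge r$ columns. Let $U$ be a matrix, $b$ a vector, and $1\le T\le M/2$. Put*
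$$z(u)=U\sigma\Big(\sum_i(M+u_i)A_i\xi_i+b\Big).$$
*There are a matrix $V=[v_1,\dots,v_k]$, a vector $c$ and numbers $\beta_i\ge0$ with*
$$\|v_i\|\le\frac{\beta_i\|A_i\|_F}{\sqrt{2\pi}},\qquad\sum_i\beta_i^2\le\|U\|_F^2, \tag{3}$$
*such that the following hold for every $u\in[-T,T]^k$.*

*(a) If the $\xi_i$ are independent standard Gaussians, then*
$$\mathbb E\|z(u)-z(0)-Vu\|\le C\|U\|_F\big(T^2M^{-1}\|A\|_F+TM^{2/3}\|A\|_2\big).$$

*(b) If the $\xi_i$ are independent and uniform on the spheres of radius $\sqrt{r_i}$, then*
$$\mathbb E\|z(u)-c-Vu\|\le C\|U\|_F\big(T^2M^{-1}\|A\|_F+M\|A\|_2+Mr^{-1/2}\|A\|_F\big).$$

*Proof.* Zero rows of $A$ only add a constant to $z$, so we discard them. First let the $\xi_i$ be Gaussian.

*The mean.* Let $s_{ji}$ be the norm of row $j$ of $A_i$, and let $U_j$ be column $j$ of $U$. Put
$$s_j^2=\sum_is_{ji}^2,\qquad \pi_{ji}=s_{ji}^2/s_j^2,\qquad \bar u_j=\sum_i\pi_{ji}u_i .$$
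Pre-activation $j$ has law $\mathcal N(b_j,s_j^2\varrho_j^2)$, where $\varrho_j^2=\sum_i\pi_{ji}(M+u_i)^2$. We have $|\varrho_j-M|\le T$ and $0\le\varrho_j-M-\bar u_j\le T^2/M$.

Let $h_j(\varrho)$ be the mean of $\sigma$ under $\mathcal N(b_j,s_j^2\varrho^2)$, and let $\varphi$ be the standard normal density. For $\varrho\ge M/2$ and $t=b_j/(s_j\varrho)$,
$$0\le h_j'(\varrho)=s_j\varphi(t)\le\frac{s_j}{\sqrt{2\pi}},\qquad 0\le h_j''(\varrho)=\frac{s_jt^2\varphi(t)}{\varrho}\le\frac{s_j}M .$$
Hence $|h_j(\varrho_j)-h_j(M)-h_j'(M)\bar u_j|\le s_jT^2/M$. Define
$$c=\mathbb Ez(0),\qquad v_i=\sum_jU_jh_j'(M)\pi_{ji},\qquad\beta_i^2=\sum_j\|U_j\|^2\pi_{ji}.$$
Since $s_j\pi_{ji}=s_{ji}\sqrt{\pi_{ji}}$, Cauchy–Schwarz gives (3). It also gives
$$\|\mathbb Ez(u)-c-Vu\|\le\|U\|_F\|A\|_FT^2/M. \tag{4}$$

*Part (a).* The Jacobian of $z(u)$ in $\xi$ is $UD_uAS_u$. Here $D_u$ is the diagonal activation pattern, and $S_u$ multiplies block $i$ by $M+u_i$. So the Jacobian of $z(u)-z(0)$ is
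$$MU(D_u-D_0)A+UD_uA(S_u-MI).$$
Entry $j$ of $D_u-D_0$ is nonzero only if $|X|\le|Y|$, where $X\sim\mathcal N(b_j,M^2s_j^2)$ is the pre-activation at $0$ and its increment $Y$ has $\mathbb EY^2\le T^2s_j^2$. This event has probability at most
$$\Pr(|X|\le M^{1/3}s_j)+\Pr(|Y|>M^{1/3}s_j)\le2T^2M^{-2/3}.$$
By the Poincaré inequality, $z(u)-z(0)$ is within $CTM^{2/3}\|U\|_F\|A\|_2$ of its mean in $L^2$. With (4), this proves (a).

*Part (b).* By the Poincaré inequality, $z(u)$ is within $2M\|U\|_F\|A\|_2$ of its mean in $L^2$. Write $\xi_i=\alpha_i\xi_i'$, with $\xi_i'$ uniform on the sphere of radius $\sqrt{r_i}$ and independent of $\alpha_i\ge0$. Then $\mathbb E(\alpha_i-1)^2\le\mathbb E(\alpha_i^2-1)^2=2/r_i$. The vectors $\xi_i-\xi_i'$ are independent and centered, so
$$\mathbb E\Big\|\sum_i(M+u_i)A_i(\xi_i-\xi_i')\Big\|^2\le 8M^2\|A\|_F^2/r .$$
Since $\sigma$ is 1-Lipschitz, replacing $\xi$ by $\xi'$ and using (4) proves (b). ∎

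### A.2 Proof of Theorem 3.6

For a matrix $W$ and an integer $q\ge1$, put $\|W\|_{(q)}=\big(\sum_w\|w\|^{2/q}\big)^{q/2}$, where $w$ runs over the columns. Thus $\|W\|_{(1)}=\|W\|_F$. The next lemma merges two layers and raises $q$ by one.

**Lemma A.2.** *Given integers $m,k,q\ge1$ and reals $T\ge1$, $\eta>0$, there are $M\ge2T$ and $d$ with the following property. Let $W$ consist of blocks $W_{gi}$ with $d$ columns each, for $g\le m$ and $i\le k$. Let $U$ and $b$ be arbitrary, and put*
$$\Gamma=\frac{\|U\|_F\|W\|_{(q)}}{\sqrt{2\pi}\,d^{q/2}} .$$
*Then there are nonzero subspaces $E_1,\dots,E_k\subseteq\mathbb R^d$, a vector $c$, and a matrix $V$ with $\|V\|_{(q+1)}\le(1+\eta)\Gamma$, such that*
$$\mathbb E\Big\|U\sigma\Big(\sum_{g,i}(M+u_{gi})W_{gi}\zeta_{gi}+b\Big)-c-Vu\Big\|\le\eta\Gamma$$
*for all $u\in[-T,T]^{mk}$. Here the $\zeta_{gi}$ are independent and uniform on the unit sphere of $E_i$.*

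*Proof.* Choose $0<\delta\le1/2$ with $(1-\delta)^{-1/2}(1+2\delta)^{q/2}\le1+\eta$.

*Choice of coordinates.* Fix $i$. Let $t_{g\ell}$ be the norm of column $\ell$ of $W_{gi}$ raised to the power $2/q$, and let $S_i=d^{-1}\sum_{g,\ell}t_{g\ell}$. By Markov's inequality, at least $\delta d/2$ indices $\ell$ satisfy $\sum_gt_{g\ell}\le(1+\delta)S_i$. For these indices, round each $t_{g\ell}$ up to a multiple of $\delta S_i/m$. (If $S_i=0$, no rounding is needed.)

The number of possible rounded vectors in $\mathbb R^m$ is bounded in terms of $m$ and $\delta$. So there are a constant $\gamma=\gamma(m,\delta)>0$, a set $I$ of at least $\gamma d$ indices, and numbers $\tau_{gi}$ with
$$t_{g\ell}\le\tau_{gi}\quad(\ell\in I),\qquad\sum_g\tau_{gi}\le(1+2\delta)S_i .$$

*Choice of subspaces.* On $\mathbb R^I$, the quadratic form $x\mapsto\sum_g\|W_{gi}x\|^2$ has trace at most $|I|\sum_g\tau_{gi}^q$. Let $E_i$ be spanned by its eigenvectors with eigenvalue at most $\delta^{-1}\sum_g\tau_{gi}^q$. Its dimension satisfies $r_i\ge(1-\delta)|I|\ge\gamma d/2$.

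Let $A_{gi}$ be the restriction of $W_{gi}/\sqrt{r_i}$ to $E_i$, written in an orthonormal basis. Put
$$\tau=\sum_{g,i}\tau_{gi}\le(1+2\delta)\|W\|_{(q)}^{2/q}/d .$$
Using $\sum_{g,i}\tau_{gi}^q\le\tau^q$, we get
$$\|A_{gi}\|_F^2\le\frac{\tau_{gi}^q}{1-\delta},\qquad\|A\|_F^2\le2\tau^q,\qquad\|A\|_2^2\le\sum_{g,i}\|A_{gi}\|_2^2\le\frac{2m\tau^q}{\delta\gamma d}.$$

*Conclusion.* Apply Lemma A.1(b) to these $mk$ blocks. By (3) and Hölder's inequality,
$$\|V\|_{(q+1)}\le\frac1{\sqrt{2\pi}}\Big(\sum_{g,i}\|A_{gi}\|_F^{2/q}\Big)^{q/2}\Big(\sum_{g,i}\beta_{gi}^2\Big)^{1/2}\le(1+\eta)\Gamma .$$
The error is at most $C'\Gamma(T^2/M+M/\sqrt d)$, where $C'$ depends only on $m,q,\delta$. Choose first $M$ and then $d$ large. ∎

*Proof of Theorem 3.6.*

**Construction.** Start with $k_1=T_1=1$. For $j=1,\dots,L-1$, let $M_j,d_j$ be given by Lemma A.2 with
$$k=k_j,\qquad q=L-j,\qquad T=T_j,\qquad\eta=\eta_j:=\frac{\varepsilon}{2L\prod_{i<j}K_i},$$
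and set
$$K_j=\sqrt{2\pi}\,d_j^{(L-j)/2},\qquad k_{j+1}=k_jd_j,\qquad T_{j+1}=M_j+T_j .$$
Define $\Psi_j:(\mathbb R^{d_j})^{k_j}\to\mathbb R^{k_j}$ by $\Psi_j(x)_i=\|x_i\|-M_j$. Let
$$D=k_L,\qquad K=\prod_jK_j,\qquad F_0=\Psi_1\circ\cdots\circ\Psi_{L-1}.$$
Each $\Psi_j$ is proper, so the level sets of $F_0$ are compact.

**The cost of $F_0$.** For $w$ uniform on the unit sphere of $\mathbb R^d$, we have $\|x\|=c_d\,\mathbb E\sigma(\langle w,x\rangle)$ with $c_d=1/\mathbb E\sigma(w_1)$. For standard Gaussian $\xi$,
$$(2\pi)^{-1/2}=\mathbb E\sigma(\xi_1)=\mathbb E\|\xi\|\,\mathbb E\sigma(w_1)\le\sqrt d\,\mathbb E\sigma(w_1),$$
so $c_d\le\sqrt{2\pi d}$. Replacing the expectation by finite averages shows that
$$\|x\|\text{ is a locally uniform limit of maps }\alpha^\top\sigma(Bx)\text{ with }\|B\|_F=1,\ \|\alpha\|\le\sqrt{2\pi d}. \tag{5}$$
Use such a pair $(\alpha_j,B_j)$ for each norm in $\Psi_j$. The resulting depth-$L$ network has first matrix $I_{k_{L-1}}\otimes B_{L-1}$, middle matrices $(I_{k_j}\otimes B_j)(I_{k_{j+1}}\otimes\alpha_{j+1}^\top)$, and last matrix $\alpha_1^\top$. Their Frobenius norms are $\sqrt{k_{L-1}}$, $\sqrt{k_j}\,\|\alpha_{j+1}\|$ and $\|\alpha_1\|$. The product is at most $\prod_j\sqrt{2\pi k_{j+1}}=K$. Hence $R(F_0)\le K^p$.

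**Removing the layers.** Let $\theta$ be any depth-$L$ network on $(\mathbb R^D)^m$, and put $(V_1,c_1)=(W_1,b_1)$. For $q=1,\dots,L-1$, apply Lemma A.2 at level $j=L-q$ to $(W,b,U)=(V_q,c_q,W_{q+1})$. This gives subspaces $E^j_i$, a matrix $V_{q+1}$ and a vector $c$. Set $c_{q+1}=c+b_{q+1}$.

Let $f_q$ be the network with first layer $(V_q,c_q)$ followed by layers $q+1,\dots,L$ of $\theta$. Then $f_1=f_\theta$, and $f_L(\mathbf y)=\langle a,\mathbf y\rangle+c_L$ is affine. Since $\prod_j(1+\eta_j)\le1+\varepsilon$, induction gives
$$\Big(\sum_g|a_g|^p\Big)^{1/p}=\|V_L\|_{(L)}\le(1+\varepsilon)N(\theta)/K .$$

To sample $\mu_\pm$, start from the scalar $\pm1$. For $j=1,\dots,L-1$, replace each coordinate $u_i$ by the vector $(M_j+u_i)\zeta_i$, with a fresh uniform unit vector $\zeta_i\in E_i^j$. The coordinates entering step $j$ lie in $[-T_j,T_j]$, and $\Psi_j$ undoes that step. Thus $\mu_\pm$ is supported on $F_0^{-1}(\pm1)$.

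Run this procedure independently in the $m$ views, starting from $\mathbf y$. With $j=L-q$, compare $f_{q+1}$ evaluated before step $j$ with $f_q$ evaluated after it. The layers above $q+1$ have Lipschitz constant at most $\prod_{l>q+1}\|W_l\|_F$. So the expected absolute difference is at most
$$\frac{2\eta_jN(\theta)}{\prod_{i\ge j}K_i}=\frac{\varepsilon N(\theta)}{LK}.$$
Summing over $q$ gives $\mathbb E|f_\theta(x)-c_L-\langle a,\mathbf y\rangle|\le\varepsilon N(\theta)/K$.

**Normalization.** Put $F(x)=F_0(x/K)$. Then $R(F)\le1$, and rescaling the inputs removes $K$ from both bounds. If $R(f)=0$, then $f$ is constant and the claim is trivial. Otherwise, run the construction with $\varepsilon/4$ and apply it to a network that is close enough to $f$ on $(Z_+\cup Z_-)^m$ and has $N(\theta)^p$ at most slightly above $R(f)$. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** If $f$ fits, so does $\bar f$. For finite groups, (1) gives $R(\bar f)\le m\cdot m^{-p}R(f)$. For $L=2$ and any compact group, $R$ is convex and $\bar f$ is a locally uniform limit of convex combinations of translates of $f$. Hence $R(\bar f)\le R(f)$. Since $R^{inv}\ge R^{da}$, this settles $L=2$.

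**Finite groups.** Take $F$ from Theorem 3.6. Let $\mathcal D_\varepsilon$ consist of finite $\varepsilon$-nets of $Z_+^{\mathcal G}$ and $Z_-^{\mathcal G}$, labeled $+1$ and $-1$. Let $\Omega=(Z_+\cup Z_-)^{\mathcal G}$. The function $f_e(x)=F(x_e)$ and its average interpolate the augmented data, and
$$R(f_e)\le1,\quad\Delta(f_e)=\Delta_0,\qquad R(\bar f_e)\le m^{1-p},\quad\Delta(\bar f_e)=0. \tag{6}$$

**Lemma A.3.** *If $f$ fits $\mathcal D_\varepsilon$ and $R(f)\le m$, then there is $a\in\mathbb R^{\mathcal G}$, with mean $\bar a$, such that*
$$\sum_g|a_g|^p\le R(f)+O(\varepsilon),\qquad\sum_ga_g\ge1-O(\varepsilon),\qquad\|a-\bar a\mathbf 1\|_1\le\Delta(f)+O(\varepsilon).$$
*The implied constants depend only on $m$ and $L$.*

*Proof.* Take $a$ from Theorem 3.6, which gives the first bound. By the Lipschitz property, $\pm f\ge1-O(\varepsilon)$ on $Z_\pm^{\mathcal G}$. Comparing the patterns $\mathbf y=\pm\mathbf 1$ gives the second bound.

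If $x$ is drawn with pattern $\mathbf y$, then $hx$ is drawn with pattern $h\mathbf y$. Averaging over $h$ yields
$$\mathbb E[f(x)-\bar f(x)]=\langle a-\bar a\mathbf 1,\mathbf y\rangle+O(\varepsilon).$$
Maximizing over $\mathbf y$ gives the third bound. ∎

For an invariant minimizer, the lemma gives $a_g\ge1/m-O(\varepsilon)$ for all $g$. Therefore $R^{inv}\ge m^{1-p}-o(1)$ as $\varepsilon\to0$, while $R^{da}\le1$.

**Infinite groups, $L\ge3$.** An example for a quotient group is also an example for $\mathcal G$. By the Peter–Weyl theorem, $\mathcal G$ has either arbitrarily large finite quotients or an infinite quotient that is a closed group of orthogonal matrices. The first case follows from the above. So assume that $\mathcal G$ is such a matrix group, with the bi-invariant Frobenius distance and normalized Haar measure $\operatorname{vol}$. Small balls of radius $t$ have volume comparable to $t^{\dim\mathcal G}$.

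*The data.* Let $B$ be the closed ball of radius $t$ about $e$, and put $\omega=\operatorname{vol}(B)$. We will let $t\to0$. Take a maximal $t$-separated set of $k$ centers, and partition $\mathcal G$ into Borel sets $Q_j$ lying within distance $t$ of their centers. Color the indices so that centers at distance at most $4t$ get different colors. By volume comparison, a number $\chi$ of colors independent of $t$ suffices. A ball of radius $t$ then meets at most one $Q_j$ of each color.

Let $\mathcal G$ act by left translation on $H=L^2(\mathcal G)^\chi$. Let $\psi_j$ be $\omega^{-1/2}\mathbf 1_{Q_j}$, placed in the component given by the color of $j$. Let $\phi_c$ be $\omega^{-1/2}\mathbf 1_B$, placed in component $c$. The $\psi_j$ are orthogonal and have norm at most one. Since $\operatorname{vol}(Q_j)\le\omega$, Cauchy–Schwarz gives
$$\mathbb E_g\langle\psi,g\psi_j\rangle^2\le\omega\|\psi\|^2\qquad(\psi\in H). \tag{7}$$
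If $j$ has color $c$, then $\langle\phi_c,g\psi_j\rangle=w_j(g):=\operatorname{vol}(B\cap gQ_j)/\omega$. These weights sum to one, and at most one of each color is nonzero.

Put $M=\omega^{-1/4}\ge2$ and fix $d\ge kM^4$. Let $P$ be the orthogonal projection onto a finite-dimensional invariant subspace $H_0\subset H$, chosen below. In $\mathcal X=H_0\otimes\mathbb R^{d+1}$ define
$$x(u,\zeta)=\sum_jP\psi_j\otimes\big((M+u_j)\zeta_j,\,M\big)$$
for $u\in[-1,1]^k$ and unit vectors $\zeta_j\in\mathbb R^d$. Label these points $+1$ if $u\in\{\pm1\}^k$ and $-1$ if $u=0$.

*A cheap fit.* The function $\Phi(z,z_0)=\big|\|z\|-\sigma(z_0)\big|$ is positively homogeneous, and (5) gives $R(\Phi)\le(8\sqrt d)^p$. Let $f_0(x)=\sum_c\Phi(\langle\phi_c,x\rangle)$, where $\langle\phi_c,x\rangle\in\mathbb R^{d+1}$ is the contraction over $H$. If $P$ were the identity, we would have
$$f_0(gx(u,\zeta))=\sum_jw_j(g)|u_j| .$$
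By Peter–Weyl we can make each $P\phi_c$ so close to $\phi_c$ that this identity holds up to $1/4$, uniformly in $g,u,\zeta$. Then $4f_0-2$ fits, at cost at most $\chi(32\sqrt d)^p$.

*Invariant fits are expensive.* Let $f$ be invariant, have finite cost, and fit all the labeled points. Choose $\theta$ with $N=N(\theta)\le2R(f)^{L/2}$ and $|f_\theta-f|\le1/8$ at all points $gx(u,\zeta)$. Rescale so that $\|W_1\|_F=\|W_2\|_F=1$.

Define matrices $W_j^g$ by $W_j^gz=W_1(gP\psi_j\otimes(z,0))$. Then $\sum_j\|W_j^g\|_F^2\le1$, and $\mathbb E_g\|W_j^g\|_F^2\le\omega$ by (7). The set
$$I=\{j:\|W_j^e\|_F^2>\sqrt\omega\}$$
has at most $\omega^{-1/2}$ elements. Hence some $h\in\mathcal G$ satisfies $\sum_{j\in I}\|W_j^h\|_F^2\le\sqrt\omega$.

The form $z\mapsto\sum_j(\|W_j^ez\|^2+\|W_j^hz\|^2)$ has trace at most $2$. So it is at most $4\|z\|^2/d$ on a subspace $E$ of dimension $r\ge d/2$. Draw the $\zeta_j$ independently and uniformly from the unit sphere of $E$. For $g\in\{e,h\}$, apply Lemma A.1(b) with $U=W_2$ and $A_j=W_j^g|_E/\sqrt r$, absorbing the last input coordinate into the bias. Here $\|A\|_F^2\le2/d$ and $\|A\|_2^2\le8k/d^2$. The error is therefore at most $C\omega^{1/4}/\sqrt d$. By (3), the resulting columns satisfy
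$$\sum_{j\notin I}\|v_j^e\|^2\le\sqrt\omega/d,\qquad\sum_{j\in I}\|v_j^h\|^2\le\sqrt\omega/d .$$

Let $s$ be a uniform sign vector, and let $s_I$ equal $s$ on $I$ and zero elsewhere. The upper layers are $N$-Lipschitz, and $\mathbb E\|\sum_js_jv_j\|^2=\sum_j\|v_j\|^2$ for any vectors $v_j$. By invariance,
$$2\le\mathbb E\big[f(x(s,\zeta))-f(x(s_I,\zeta))\big]+\mathbb E\big[f(hx(s_I,\zeta))-f(hx(0,\zeta))\big]\le\frac12+\frac{CN\omega^{1/4}}{\sqrt d}.$$
Thus $R(f)\ge(\omega^{-1/4}\sqrt d/C)^p$, and the ratio of the two costs tends to infinity as $t\to0$.

Finally, take increasing finite subsets of the labeled points with dense union. By Arzelà–Ascoli and lower semicontinuity, their values $R^{inv}$ increase to the value for the whole set, while $4f_0-2$ fits all of them. So the ratio is unbounded over finite datasets. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.4.** *Let $p<1$, $m\ge2$ and $\sum_ga_g\ge1$. Then*
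$$\sum_g|a_g|^p+\nu_*\|a-\bar a\mathbf 1\|_1\ge m^{1-p},$$
*with equality only if $a$ is a coordinate vector or $a=\mathbf 1/m$.*

*Proof.* If $\sum_ga_g>1$, dividing $a$ by this sum strictly decreases the left side. So assume $\sum_ga_g=1$. If some $a_g>1$, the left side exceeds $1+\nu_*\Delta_0=m^{1-p}$.

Otherwise, let $\ell$ agree with $|t|^p$ at $0$, $1/m$ and $1$, and be affine on each side of $1/m$. For $t\le1$ we have $|t|^p\ge\ell(t)$, with equality only at these three points. The slope of $\ell$ drops by exactly $2\nu_*$ at $1/m$, so $\ell(t)+\nu_*|t-1/m|$ is affine. Its sum over the coordinates of $a$ is therefore $m\ell(1/m)=m^{1-p}$. Equality forces every $a_g$ into $\{0,1/m,1\}$, which leaves only the stated vectors. ∎

*Proof of Theorem 3.3.* We use $\mathcal D_\varepsilon$ and $\Omega$ from Appendix A.3. Write $R,\Delta$ for the values at a minimizer. By (6),
$$R+\nu\Delta\le\min\{1+\nu\Delta_0,\ m^{1-p}\}. \tag{8}$$
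If $\nu<\nu_*$ and $\Delta>\Delta_0$, then $R\le1$ and the first alternative holds. In every other case (8) implies
$$R+\nu_*\Delta\le m^{1-p}. \tag{9}$$

Take any sequence of minimizers satisfying (9), with $\varepsilon\to0$ and arbitrary $\nu$. Along a subsequence, $R$, $\Delta$ and the vectors $a$ of Lemma A.3 converge. Lemmas A.3 and A.4 force equality throughout in the limit. Hence $(R,\Delta)$ tends to $(1,\Delta_0)$ or to $(m^{1-p},0)$. By (8), the second limit is impossible if $\nu\le\nu_*-\delta$, and the first is impossible if $\nu\ge\nu_*+\delta$. This proves the claims about (2) for all small $\varepsilon$.

For the penalty $\nu\Delta^2$, we have $R+\nu\Delta^2\le\min\{1+\nu\Delta_0^2,\ m^{1-p}\}$. If $\Delta\le\Delta_0$, average the two bounds with weights $\Delta^2/\Delta_0^2$ and $1-\Delta^2/\Delta_0^2$. This gives
$$R\le1+2\nu_*(\Delta_0-\Delta).$$
Fix $0<t<1/4$ with $t^p-t>4\nu_*t$. Suppose that minimizers with $\Delta=\Delta_0-2t$ exist for a sequence $\varepsilon\to0$. A limit of their vectors $a$, divided by its sum, satisfies $\|a-\mathbf 1/m\|_1\le\Delta_0-2t$, and hence $\max_ga_g\le1-t$. By concavity,
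$$1+4\nu_*t\ge\sum_g|a_g|^p\ge(1-t)^p+t^p\ge1-t+t^p,$$
a contradiction. So for small $\varepsilon$, no minimizer has $\Delta=\Delta_0-2t$. By the first part, $\Delta$ exceeds this value at $\nu=0$, and $\Delta\to0$ as $\nu\to\infty$. No path of minimizers can therefore be continuous. ∎

### A.5 Proof of Theorem 3.4

We have $j(1)\le(8\pi)^{1/3}/12<1/4=j(0)$ and $j'(1)>0$, so the minimum of $j$ is interior. The derivative $j'$ is strictly convex and tends to $+\infty$ at $0$, so the minimizer is unique.

Let $d\to\infty$, with any admissible sample sizes and widths. Comparison with the constant $1/2$ shows that minimizers satisfy $\|\theta\|^2\le L/(4\lambda)$. We consider only such networks, and all error terms are uniform over them. Let $f^c$ be $f_\theta$ clipped to $[0,1]$.

**Step 1: a network that reads one view.** Put
$$\hat t(x)=\frac{\sqrt{2\pi}}d\sum_{\ell=1}^d\sigma(x_{e,\ell})-M .$$
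Under the training law, $\mathbb E(\hat t-ys_e)^2=O(M^2/d)=o(1)$. The function $(1-\kappa)/2+\kappa(\sigma(\hat t)+\sigma(-\hat t))$ is a network with hidden widths $d,2,1,\dots,1$ and $N=\sqrt{8\pi}\,\kappa$. After balancing its layers, Markov's inequality gives $\min J\le j(\kappa)+o(1)$ with probability tending to one.

**Step 2: uniform convergence.** An input lies in the ball of radius $r_0=2(M+1)\sqrt{md}$ with probability $1-o(1)$. We first bound the biases without changing $f^c$ on this ball.

Let $c_l$ be the pre-activation of layer $l$ at input $0$. The activations minus their values at $0$ satisfy
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+c_l)-\sigma(c_l).$$
On the ball, $\|h_l\|\le Br_0$ for a constant $B=B(L,\lambda)$. Truncate each entry of $c_l$ at $\pm Br_0$ times the norm of the corresponding row of $W_l$. This leaves $h_l$ unchanged on the ball. Truncating the output offset at a suitable level $O(r_0)$ leaves $f^c$ unchanged there. The new biases have norm $O(r_0)$. Carrying the constant $r_0$ through one extra neuron per layer gives a bias-free network whose Frobenius norms are $O(1)$.

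By Golowich et al. (2018, Theorem 1), bias-free depth-$L$ ReLU networks of any widths with $\|W_l\|_F\le B_l$, on $n$ inputs of norm at most $r$, have Rademacher complexity at most
$$\frac{r\,(\sqrt{2L\log2}+1)\prod_lB_l}{\sqrt n}.$$
Here this is $O(d^{5/6}/\sqrt n)=o(1)$. The clipped loss is bounded and 2-Lipschitz, and clipping does not increase the loss. For each $g$, the sample $(gx_i,y_i)_i$ is i.i.d. from the training law. Contraction and symmetrization, together with Step 1, show that with probability tending to one every minimizer satisfies
$$\mathbb E(f^c(x)-y)^2+\lambda N(\theta)^p\le j(\kappa)+o(1). \tag{10}$$

**Step 3: the strongest view limits the signal.** Split $W_1$ into blocks $W_{1,g}$ according to the views, and put
$$\mu=\frac{\max_g\|W_{1,g}\|_F}{\|W_1\|_F},\qquad\kappa_\theta=\mathbb E[f^c\mid y=1]-\mathbb E[f^c\mid y=0],$$
with $\mu=1$ if $W_1=0$. We claim that
$$\kappa_\theta\le\mu N(\theta)/\sqrt{8\pi}+o(1). \tag{11}$$

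Write $f^c(x)=\phi(W_2\sigma(W_1x+b_1))$ and $\Lambda=\prod_{l\ge3}\|W_l\|_F$. Then $\phi$ is $\Lambda$-Lipschitz, and
$$\phi(z+v)+\phi(z-v)-2\phi(z)\le\Lambda\|v\|. \tag{12}$$
Indeed, taking difference quotients of the nonlinearities, both $\phi(z+v)-\phi(z)$ and $\phi(z)-\phi(z-v)$ have the form $D_LW_L\cdots D_3W_3D_2v$, with diagonal matrices $D_l$ whose entries lie in $[0,1]$. Expand both over paths through the network. In their difference, each path has a coefficient in $[-1,1]$. So the difference is at most $|W_L|\cdots|W_3||v|\le\Lambda\|v\|$, with absolute values taken entrywise.

Let $\Pi_g$ project onto the right singular vectors of $W_{1,g}$ whose squared singular values exceed $M^{-5/3}\|W_{1,g}\|_F^2$. Its rank is at most $M^{5/3}$. For $u\in[-1,1]^{\mathcal G}$ define
$$\tilde x_g(u)=M\Pi_g\xi_g+(M+u_g)(I-\Pi_g)\xi_g .$$
The Kullback–Leibler divergence between the laws of $\tilde x(u)$ and $((M+u_g)\xi_g)_g$ is $O(mM^{5/3}/M^2)=o(1)$. Since $f^c$ is bounded, Pinsker's inequality gives
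$$2\kappa_\theta=\mathbb E\big[f^c(\tilde x(s))+f^c(\tilde x(-s))-2f^c(\tilde x(0))\big]+o(1).$$

Condition on the vectors $\Pi_g\xi_g$, which then only shift the first bias. Apply Lemma A.1(a) with $T=1$, $U=W_2$ and $A_g=W_{1,g}(I-\Pi_g)$. Since $\|A\|_2\le M^{-5/6}\|W_1\|_F$, the error is $O(M^{-1/6})$. The matrix $V$ is independent of the signs $s$. By (12) and (3),
$$2\kappa_\theta\le\Lambda\,\mathbb E\|Vs\|+o(1)\le\Lambda\,\mathbb E\|V\|_F+o(1)\le\mu N(\theta)/\sqrt{2\pi}+o(1),$$
which is (11).

**Step 4: minimizers use one view.** With $\mathcal E=\mathbb E\big(f^c-\frac{1-\kappa_\theta}2-\kappa_\theta y\big)^2$, we have the orthogonal decomposition
$$\mathbb E(f^c-y)^2=\tfrac14(1-\kappa_\theta)^2+\mathcal E .$$
Take any sequence of minimizers satisfying (10), and let $(t,\mu_\infty,N_\infty,\mathcal E_\infty)$ be a limit point of $(\kappa_\theta,\mu,N(\theta),\mathcal E)$. Since $j(\kappa)<1/4$, we have $0<t\le1$. By (11), $N_\infty\ge\sqrt{8\pi}\,t/\mu_\infty$. Then (10) yields
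$$j(\kappa)\ge j(t)+\mathcal E_\infty+\lambda(\sqrt{8\pi}\,t)^p(\mu_\infty^{-p}-1).$$
Hence $t=\kappa$, $\mathcal E_\infty=0$ and $\mu_\infty=1$. Both values $(1\pm\kappa)/2$ lie in $(0,1)$, so the clipping can be removed. Thus $f_\theta(x)-\frac{1-\kappa}2-\kappa y\to0$ in probability under the training law.

**Step 5: distribution shift.** Let $g_*$ attain the maximum in the definition of $\mu$, and fix a pattern $\mathbf y$. Using the same $s$ and $\xi$, draw $x$ with pattern $\mathbf y$ and $x'$ with the constant pattern $y_{g_*}$. Then $x_g-x'_g=(y_g-y_{g_*})s_g\xi_g$, which vanishes at $g=g_*$. Therefore
$$\mathbb E\big(f_\theta(x)-f_\theta(x')\big)^2\le\prod_{l\ge2}\|W_l\|_F^2\sum_{g\ne g_*}\|W_{1,g}\|_F^2=N(\theta)^2(1-\mu^2)\to0 .$$
Since $x'$ follows the training law given the label $y_{g_*}$, Step 4 completes the proof. ∎
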